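# The Exact Minimax Constant for Cascading Bandits with Long Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

For cascading bandits with $L$ items, lists of length $K$, and horizon $n$, the minimax regret is known to be $\sqrt{nL}$ up to logarithmic factors, and the hard instances have click-through rates of order $1/K$. We ask exactly how hard each click-through rate is. When $K$, $L/K$, and $n/L$ grow faster than every power of $\log L$, we show that the worst-case regret at rate $\lambda/K$ is $(\kappa(\lambda)+o(1))\sqrt{nL}$ for an explicit function $\kappa$. One policy attains this for every $\lambda$. Consequently, the minimax regret over all instances is $(\kappa^*+o(1))\sqrt{nL}$, where $\kappa^*\approx0.528$, and the hardest rate is about $0.585/K$. The policy uses repeated sequential tests, and a log-convexity argument shows that two-valued instances are asymptotically least favorable. We also quantify two effects that order-wise bounds cannot detect. Revealing the unexamined items lowers the constant to about $0.488$. Shuffling the list, which never changes its reward, forces a constant of at least $0.558$.

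## 1 Introduction

In a cascading bandit (Kveton et al., 2015; Combes et al., 2015), a learner repeatedly displays $K$ of $L$ items. The user reads from the top and clicks the first attractive item, so the learner sees nothing below the click. The learner wants as many clicks as possible over $n$ rounds.

Vial, Sanghavi, Shakkottai, and Srikant (2022) proved that the minimax regret is $\tilde\Theta(\sqrt{nL})$. They concluded that small click-through rates are the difficult ones, and that the list length is immaterial up to logarithms. Their lower bound also holds when the learner sees the entire list, so the missing feedback appears to cost nothing. Their bounds are separated by a factor of order $\log^2 n$, which leaves a finer question: *which click-through rate is the hardest, and exactly how much regret does it force?*

An explicit answer might seem unlikely. Even for two-armed bandits, the sharp minimax constant is obtained by numerically solving a stochastic control problem (see, e.g., Adusumilli, 2021). We show that long lists make the question tractable.

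**Table 1.** Problem-independent regret bounds for unstructured cascading bandits.

| Paper | Upper bound | Lower bound |
|---|---|---|
| Wang and Chen (2017) | $\tilde O(\sqrt{nLK})$ | none |
| Zhong et al. (2021) | $\tilde O(\sqrt{nLK})$ | $\Omega(\sqrt{nL/K})$ |
| Vial et al. (2022) | $O(\sqrt{nL}\log^2n)$ | $\sqrt{nL}/160$ |
| Liu et al. (2022) | $\tilde O(\sqrt{nL})$ | none |
| This paper† | $(\kappa^*+o(1))\sqrt{nL}$ | $(\kappa^*-o(1))\sqrt{nL}$ |

†These bounds require long lists (Assumption 1). The earlier ones also cover fixed $K$.

### 1.1 Main contributions

**The hardness curve.** Let $\kappa(0)=0$ and, for $\lambda>0$, define

$$
\kappa(\lambda)=\sqrt2\,e^{-\lambda}\max_{0<a<\lambda}\ \log\!\left(\frac{e^\lambda-1}{e^a-1}\right)\left(\int_a^\lambda\frac{ds}{s(1-e^{-s})}\right)^{-1/2}. \tag{1}
$$

Every policy has regret at least $(\kappa(\lambda)-o(1))\sqrt{nL}$ on some instance whose means are all asymptotic to $\lambda/K$ (Theorem 1). Conversely, a policy we call `CascadeSearch` has regret at most $(\kappa(\lambda)+o(1))\sqrt{nL}$ on every instance whose $K$-th largest mean is $\lambda/K$ (Theorem 2). It is given no information about the means. The minimax constant is therefore $\kappa^*=\max_\lambda\kappa(\lambda)$.

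Numerically, $\kappa^*\approx0.528$. In the hardest instances, most items have mean about $0.585/K$, and roughly $K$ items are better by about $2.18\sqrt{L/n}/K$.

**Discussion.** In our regime, the list length does not even affect the leading constant. For example, if $n\ge L^2$, then lists of length $L^{0.01}$ and $L^{0.99}$ have asymptotically equal minimax regret. In contrast, both the missing feedback and the order of the list change the constant (Theorem 3).

### 1.2 Why can the constant be computed for long lists?

This subsection is heuristic. Suppose all means are near $p=\lambda/K$. Measure differences of means in units of $\sqrt{pL/(nK)}$, time in units of $n$, and observations of an item in units of $nK/L$. An item's centered click count then resembles a Brownian motion with drift, and the unit of regret is $\sqrt\lambda e^{-\lambda}\sqrt{nL}$.

First suppose $K$ good items exceed the rest by $\Delta$. While a fraction $z$ of them is undiscovered, $zK$ slots are free for searching. At the top of the list, these slots receive $K\psi_\lambda(z)$ observations per round, where

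$$\psi_\lambda(z)=(1-e^{-\lambda z})/\lambda .$$

Each unit of observation supplies $\Delta^2/2$ nats. An efficient search therefore satisfies

$$\dot z=-\tfrac12\Delta^2z\,\psi_\lambda(z),\qquad z(0)=1,\qquad\text{regret}=\Delta\int_0^1z(t)\,dt. \tag{2}$$

Maximizing over $\Delta$ gives (1).

The difficulty is to show that no other configuration of means is harder. For instance, a search tuned to one gap may be too slow for much better items. Two facts resolve this. First, when $K$ is large, a small random sample of the items contains many optimal ones, so the *distribution* of the means can be learned cheaply. Second, the undiscovered fraction is a log-convex function of the search effort. If the search is tuned so that this function meets the two-valued curve at the horizon, then it lies below that curve throughout.

## 2 Preliminaries

An instance is a vector $\bar w\in[0,1]^L$. In round $t$, the learner displays an ordered list $\mathbf A_t$ of $K$ distinct items. Item $e$ is attractive with probability $\bar w(e)$, independently across items and rounds. The learner observes the items up to and including the first attractive one, or all $K$ if none is attractive. Policies may randomize and may depend on $(n,L,K)$.

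Let $q(A)=\prod_{e\in A}(1-\bar w(e))$, and let $A^*$ consist of $K$ items with the largest means. Define

$$R_{\pi,\bar w}(n)=\mathbb E\sum_{t=1}^n\big(q(\mathbf A_t)-q(A^*)\big),\qquad R^*(n)=\inf_\pi\sup_{\bar w}R_{\pi,\bar w}(n).$$

We write $\bar w_{(K)}$ for the $K$-th largest mean, $\bar w(A)=\sum_{e\in A}\bar w(e)$, and $d(\cdot,\cdot)$ for Bernoulli relative entropy. If the means in $A\cup A^*$ lie in $[w_-,w_+]$, exchanging items one at a time gives

$$(1-w_+)^{K-1}\big(\bar w(A^*)-\bar w(A)\big)\le q(A)-q(A^*)\le(1-w_-)^{K-1}\big(\bar w(A^*)-\bar w(A)\big). \tag{3}$$

Given $\lambda>0$, a *feedback curve* is an increasing concave function $\psi$ on $[0,1]$ with $z/(1+\lambda)\le\psi(z)\le z$. The main example is $\psi_\lambda$. By concavity, $z/\psi(z)$ is nondecreasing. Set

$$I(\zeta)=\int_\zeta^1\frac{dz}{\psi(z)},\qquad J(\zeta)=\int_\zeta^1\frac{dz}{z\psi(z)},\qquad\Phi(\psi)=\max_{0<\zeta<1}I(\zeta)\sqrt{2/J(\zeta)} .$$

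The maximum exists because the objective vanishes at both endpoints. Substituting $s=\lambda z$ shows that $\kappa(\lambda)=\sqrt\lambda e^{-\lambda}\Phi(\psi_\lambda)$.

## 3 Results

All limits are along sequences of triples $(n,L,K)$. We begin with the lower bound.

**Theorem 1.** *Fix $\lambda>0$ and suppose $K,\ L/K,\ n/L\to\infty$. For every policy $\pi$, there is an instance $\bar w$ with at most two distinct means, both $(\lambda+o(1))/K$, such that*
$$R_{\pi,\bar w}(n)\ge(\kappa(\lambda)-o(1))\sqrt{nL}.$$

The upper bound needs slightly faster growth.

**Assumption 1.** $L\to\infty$, and $\min\{K,L/K,n/L\}/(\log L)^C\to\infty$ for every fixed $C$.

**Theorem 2.** *Under Assumption 1, `CascadeSearch` satisfies*
$$R_{\pi,\bar w}(n)\le\big(\kappa(K\bar w_{(K)})+o(1)\big)\sqrt{nL}$$
*uniformly over $\bar w\in[0,1]^L$. Together with Theorem 1, this gives $R^*(n)/\sqrt{nL}\to\kappa^*$.*

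**Remark 1.** Assumption 1 holds if $K=\lfloor L^a\rfloor$ and $n\ge L^b$ for fixed $0<a<1<b$. It places no upper limit on $n$.

Next, we vary what the learner sees and controls. Let $c_0=\max_{x>0}x/\sqrt{e^x-1}\approx0.8047$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If the learner observes the attractiveness of all $K$ displayed items, the minimax regret is $(c_0/\sqrt e+o(1))\sqrt{nL}$.*

*(b) If each chosen list is uniformly shuffled before display, the minimax regret under cascade feedback is at least*
$$\left(\sqrt2\,c_0\max_{\lambda>0}\frac{\lambda e^{-\lambda}}{\sqrt{1-e^{-\lambda}}}-o(1)\right)\sqrt{nL}.$$

**Remark 2.** These constants are approximately $0.4881$ and $0.5586$. That they lie strictly on either side of $\kappa^*$ does not depend on numerics. They correspond to the curves $z$ and $z\psi_\lambda(1)$, and $z\psi_\lambda(1)<\psi_\lambda(z)<z$ on $(0,1)$. Separating variables shows that $\Phi(\psi)$ is the maximal regret in (2) with $\psi$ in place of $\psi_\lambda$. A strictly larger curve makes $z(t)$ strictly smaller for $t>0$.

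## 4 The algorithm

Let $B=(\log L)^2$, $\eta=B^{-2}$, and $\alpha=B^{-c}$, where $c\ge3$ is a sufficiently large absolute constant.

The algorithm maintains accepted items $S$ and undecided items $U$, with $k=K-|S|$ and $\ell=|U|$. Every list consists of $k$ undecided items followed by $S$, so we specify only the first $k$ positions. To *sample $V\subseteq U$ $s$ times* means to display uniformly random ordered $k$-tuples from $V$ until each item has $s$ fresh observations, and to keep the first $s$ for each.

**Step 1: Localize.** Start with $S=\emptyset$, $U=[L]$, and $r=1$. While $r^2nK>B^2\ell$:

1. Sample $U$ a total of $\lceil64r^{-2}\log(Lr^2nK)\rceil$ times. Let $v(e)$ be the square root of the empirical mean of $e$, and let $v$ be the $k$-th largest of these values.
2. Accept items with $v(e)>v+r/4$ and discard those with $v(e)<v-r/4$.
3. Set $p=v^2$ and halve $r$.

This always leaves $1\le k\le\ell$. After the loop, check whether

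$$k\ge K/B^3,\qquad\ell\ge L/B^3,\qquad B^{-3}\le Kp\le B. \tag{4}$$

If not, display any $k$ undecided items for the remaining rounds.

**Step 2: Survey and tune.** Define

$$\lambda=kp,\quad\psi=\psi_\lambda,\quad s_0=\frac{nk}{\ell},\quad u=\sqrt{p/s_0},\quad H=\lceil\alpha^{-3}s_0\rceil,\quad\mu_e=\frac{\bar w(e)-p}{u}.$$

The *estimate* $\hat\mu_e$ from $H$ observations is the empirical version of $\mu_e$, clipped to $[-3B,3B]$.

Form $P\subseteq U$ by including each item independently with probability $\alpha^4$. (If $|P|<k$, display arbitrary undecided items from now on.) Sample $P$ a total of $H$ times, compute the estimates, and declare these items *known*. Let $P^*$ contain the $\lceil\alpha^4k\rceil$ items of $P$ with the highest estimates. Let $m_0$ be the $k$-th highest estimate plus $2\eta$. Define

$$Z_m(x)=\frac1{|P^*|}\sum_{e\in P^*}e^{-2x(\hat\mu_e-m)_+},\qquad\frac1{h_0(m)}=\frac1{|P|}\sum_{e\in P}\frac1{\max\{m-\hat\mu_e,\eta\}} .$$

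Consider the following path of pairs $(m,h)$. First, $m=m_0$ while $h$ increases from $\eta$ to $h_0(m_0)$. Then $h=h_0(m)$ while $m$ increases from $m_0$ to $3B+2\eta$. At each point, define $X$ by

$$\int_0^X\frac{dx}{h\,\psi(Z_m(x))}=1. \tag{5}$$

Select the first point at which $Z_m(X)\ge e^{-2hX}$; Lemma 1 shows that it exists. For this point, write $Z=Z_m$ and $Y=-Z'/2$.

**Step 3: Search.** Let $N=\lceil1/\alpha\rceil$ and $\delta=X/N$. Perform passes $j=0,\dots,N-1$, with

$$x_j=j\delta,\qquad z_j=Z(x_j),\qquad k_j=\lceil kz_j\rceil,\qquad n_j=\frac{n\delta}{h\psi(z_j)}.$$

In each pass, every item of $U$ that is not yet known takes one *test*. The test uses fresh observations $O_1,O_2,\dots$ to form

$$W_i=\frac1{us_0}\sum_{i'\le i}(O_{i'}-p-um).$$

It ends when $W_i\le-\delta$ or $i=H$. If the walk has not reached $-\delta$ by then, the item becomes known at the end of the pass, with its estimate computed from these $H$ observations.

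In each round, place $k_j$ items with unfinished tests first, or all such items if fewer remain. Fill the rest of the $k$ positions with the known items of highest estimate. Then shuffle the top $k_j$ positions uniformly. The pass ends once all tests have finished and at least $n_j$ rounds have elapsed. After the last pass, display any $k$ undecided items.

**Remark 3.** The algorithm is designed to identify the limit. Its error terms vanish slowly, and we do not propose it for practical use.

## 5 Overview of the analysis

Complete proofs appear in Appendices B–F.

**Theorem 2 proof.** Steps 1 and 2 cost $o(\sqrt{nL})$. In Step 3, we measure every mean against the threshold $m$. By Wald's identity, a test costs at most about $\delta$, whatever the tested item's mean. After total effort $x$, the missing optimal items form a fraction $Z(x)$ and cost $Y(x)$ per unit time. The normalized regret is therefore essentially at most

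$$\mathcal C=\int_0^X\frac{Z(x)+Y(x)/h}{\psi(Z(x))}\,dx. \tag{6}$$

Log-convexity of $Z$ and the tuning rule give $\mathcal C\le\Phi(\psi)$.

**Theorem 1 proof.** Each item is made good independently with probability $K/L$. A bad item is rarely displayed. Hence, to display a good item with probability $1-y$, the learner must collect about $\log(1/y)$ nats on a typical bad item. The cascade limits the rate of collection, which turns (2) into an inequality valid for every policy.

**Theorem 3 proof.** The same arguments apply with different feedback curves.

## 6 Conclusion

We determined the leading term of the minimax regret of cascading bandits with long lists, at every click-through rate of order $1/K$. We have not determined the constant for fixed $K$ or fixed $L/K$, where the survey in Step 2 is no longer both cheap and informative. We also leave open whether Assumption 1 can be weakened to the hypothesis of Theorem 1, and what an unknown horizon costs.

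## References

- Adusumilli (2021). Risk and optimal policies in bandit experiments. arXiv preprint.
- Berry, Chen, Zame, Heath, and Shepp (1997). Bandit problems with infinitely many arms. *Ann. Statist.*
- Bonald and Proutière (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*.
- Bubeck, Wang, and Viswanathan (2013). Multiple identifications in multi-armed bandits. *ICML*.
- Chan and Hu (2018). Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.
- Combes, Magureanu, Proutière, and Laroche (2015). Learning to rank: regret lower bounds and efficient algorithms. *SIGMETRICS*.
- Garivier, Ménard, and Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*
- Kalvit and Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.
- Kveton, Szepesvári, Wen, and Ashkan (2015). Cascading bandits: learning to rank in the cascade model. *ICML*.
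- Lai, Poor, Xin, and Georgiadis (2011). Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*.
- Liu, Zuo, Wang, Joe-Wong, Lui, and Chen (2022). Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*.
- Page (1954). Continuous inspection schemes. *Biometrika*.
- Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- Vial, Sanghavi, Shakkottai, and Srikant (2022). Minimax regret for cascading bandits. *NeurIPS*; arXiv:2203.12577.
- Wald (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*
- Wang and Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
- Weber and Weiss (1990). On an index policy for restless bandits. *J. Appl. Probab.*
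- Zhong, Cheung, and Tan (2021). Thompson sampling algorithms for cascading bandits. *JMLR*.

## A Details on related work

**Cascading bandits.** The closest work is Vial et al. (2022), from which we take the scaling of the hard instances: means of order $1/K$ and gaps of order $\sqrt{L/n}/K$. The linearization (3) goes back to Kveton et al. (2015). They also observed experimentally that reversing the list can reduce regret. Combes et al. (2015) explore in the first slot to obtain optimal gap-dependent regret when all clicks have equal value. Theorem 3 shows that order matters for minimax regret as well.

**Exact constants.** Sharp constants are known for Bayesian infinite-armed bandits with a specified prior (Berry et al., 1997; Bonald and Proutière, 2013; see also Chan and Hu, 2018). Those policies also compare arms with a target. Adusumilli (2021) characterizes optimal risk for a fixed number of arms through a partial differential equation, and Kalvit and Zeevi (2021) give sharp asymptotics for two-armed UCB. We know of no earlier exact minimax constant for cascading bandits.

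**Techniques.** Step 1 is a variant of successive acceptance and rejection (Bubeck et al., 2013). Step 2 follows the empirical Bayes idea of Robbins (1951). Repeated sequential tests originate with Wald (1945) and Page (1954), and Lai et al. (2011) use them to search among sequences of two known types. Deterministic limits with many active arms appear in Weber and Weiss (1990). Our lower bound uses data processing in the manner of Garivier et al. (2019).

## B Notes on proofs

Notation introduced in an appendix is local to it, and inequalities are asserted for sufficiently large $L$. We use the following properties of the constant.

**Claim 1.** *Every feedback curve satisfies $1/2\le\Phi(\psi)\le\sqrt{2(1+\lambda)}$. The function $\kappa$ is bounded and uniformly continuous on $[0,\infty)$, attains its maximum, and $e^\lambda\kappa(\lambda)$ is nondecreasing.*

*Proof.* Since $J(\zeta)\le I(\zeta)/\zeta$ and $I(\zeta)\ge\log(1/\zeta)$, taking $\zeta=1/e$ gives $\Phi\ge\sqrt{2/e}$. By Cauchy–Schwarz, $I^2\le J\int_0^1z/\psi(z)\,dz\le(1+\lambda)J$. Thus $\kappa$ vanishes at $0$ and $\infty$. It is continuous because $\psi_{\lambda'}/\psi_\lambda\to1$ uniformly as $\lambda'\to\lambda$. This proves everything except monotonicity.

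For that, fix $a$ and let $i=\int_a^\lambda\frac{ds}{1-e^{-s}}$ and $j=\int_a^\lambda\frac{ds}{s(1-e^{-s})}$. Since $\lambda j\ge i$,

$$\partial_\lambda\log\frac{i^2}{j}=\frac1{1-e^{-\lambda}}\left(\frac2i-\frac1{\lambda j}\right)>0.$$

The claim follows from $e^\lambda\kappa(\lambda)=\max_{a<\lambda}i\sqrt{2/j}$. ∎

## C General tuning lemma

This lemma is deterministic and holds for any survey estimates. It is the reason that two-valued instances are least favorable.

**Lemma 1.** *Let $\psi$ be a feedback curve with $\lambda\le B$. Then the selection in Step 2 is well defined and satisfies:*

1. *$\eta\le h\le h_0(m)\le7B$, and either $h=h_0(m)$ or $m=m_0$;*
2. *$0<X\le h$ and $Z(X)\ge1/(2+2h^2)$;*
3. *the quantity in (6) satisfies $\mathcal C\le\Phi(\psi)$.*

*Proof.* Part 1 holds along the entire path. The function $1/\psi(Z_m(x))$ is jointly continuous and at least $1$. Thus (5) has a unique solution $X\in(0,h]$, which varies continuously along the path. At the end of the path, $Z_m\equiv1$, so the selection criterion holds. The first point satisfying it therefore exists. It is either the starting point or a point with $Z(X)=e^{-2hX}$.

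At the starting point, $X\le h=\eta$ and $Z(X)\ge e^{-2\eta^2}\ge1/2$. Using $\psi(z)\ge z/(1+\lambda)$, we get

$$\mathcal C\le(1+\lambda)\left(X-\frac{\log Z(X)}{2h}\right)\le2(1+\lambda)\eta\le\frac12\le\Phi(\psi).$$

Otherwise, let $\zeta=Z(X)=e^{-2hX}$. The function $Z$ is an average of exponentials, so it is log-convex. It agrees with $e^{-2hx}$ at $0$ and $X$, and hence

$$Z(x)\le e^{-2hx}\qquad\text{for }0\le x\le X.$$

Since $\psi$ and $z/\psi(z)$ are nondecreasing, substituting $z=e^{-2hx}$ gives

$$1=\int_0^X\frac{dx}{h\psi(Z)}\ge\frac{J(\zeta)}{2h^2},\qquad\int_0^X\frac{Z}{\psi(Z)}\,dx\le\frac{I(\zeta)}{2h}.$$

Since $Y=-Z'/2$, we also have $\int_0^XY/(h\psi(Z))\,dx=I(\zeta)/(2h)$. Therefore

$$\mathcal C\le I(\zeta)/h\le I(\zeta)\sqrt{2/J(\zeta)}\le\Phi(\psi).$$

Finally, $\psi(z)\le z$ implies $1/\zeta-1\le J(\zeta)\le2h^2$, which completes part 2. ∎

## D Proof of Theorem 2

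Regret is nonnegative in every round. We may therefore let each step run to completion past the horizon, and give Step 3 at least $n$ rounds of its own. All bounds below are uniform in $\bar w$.

### D.1 Localization

**Claim 2.** *If $|V|\ge k$, the means in $V$ are at most $w_+$, and $s\ge\log L$, then sampling $V$ a total of $s$ times takes $O(|V|s(1/k+w_+))$ rounds in expectation.*

*Proof.* In each round, a given item is examined with probability at least

$$\frac1{|V|}\sum_{i=0}^{k-1}(1-w_+)^i\ge\frac1{|V|(1/k+w_+)}=:b.$$

By the Chernoff and union bounds, a block of $\lceil16s/b\rceil$ rounds suffices with probability at least $1-Le^{-2s}\ge1/2$. Blocks are independent. ∎

Write $p_*=\bar w_{(K)}$. Call the state of Step 1 *valid* if:

- accepted items have means above $p_*$;
- discarded items have means below $p_*$;
- $|\sqrt{\bar w(e)}-\sqrt{p_*}|\le r$ for all $e\in U$.

The initial state is valid. In a valid state, $S\subseteq A^*\subseteq S\cup U$, and $p_*$ is the $k$-th largest mean in $U$.

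An iteration *succeeds* if $|v(e)-\sqrt{\bar w(e)}|\le r/8$ for all $e\in U$. From a valid state, success implies $|v-\sqrt{p_*}|\le r/8$, so the next state is valid. At least one iteration is run. If all succeed, the final state satisfies

$$|\sqrt{\bar w(e)}-\sqrt p|\le r\le B\sqrt{\ell/(nK)}\qquad\text{for all }e\in U. \tag{7}$$

**Lemma 2.** *The following contribute $o(\sqrt{nL})$ to the expected regret: Step 1, all rounds after an unsuccessful iteration, and all rounds after (4) fails.*

*Proof.* Fix a valid state. Let $w_+=\max_{e\in U}\bar w(e)$, and let $g$ be the largest one-round regret of a list $A$ with $S\subseteq A\subseteq S\cup U$. Every later list has this form.

If $r\ge\sqrt{p_*}/2$, then $w_+\le9r^2$ and $g\le\min\{1,kw_+\}$. Otherwise, the means in $U$ lie in $[p_*/4,9p_*/4]$ and differ by at most $4r\sqrt{p_*}$. In that case (3) gives $g\le6kr\sqrt{p_*}e^{-Kp_*/4}$. In both cases,

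$$g=O(r\sqrt K),\qquad g\,(1/k+w_+)=O(r^2+r/\sqrt K). \tag{8}$$

Put $\rho=r\sqrt{nK}$. Across iterations, $\rho$ halves and lies in $[1,\sqrt{nK}]$, and $\ell\le\min\{L,\rho^2/B^2\}$. By Claim 2 and (8), iterations that start in valid states have total expected regret

$$O\left(\sum_\rho\min\{L,\rho^2/B^2\}\log(L\rho^2)\Big(1+\frac{\sqrt n}\rho\Big)\right)=O\left(L\log^2n+\frac{\sqrt{nL}\log L}{B}\right).$$

This is $o(\sqrt{nL})$ by Assumption 1.

The Chernoff bound and $d(a,b)\ge(\sqrt a-\sqrt b)^2$ show that an iteration fails with probability at most $2/\rho^2$. By (8), a first failure costs at most $ng=O(\rho\sqrt n)$ afterward. Failures thus contribute $O(\sqrt n\sum_\rho1/\rho)=O(\sqrt n)$.

Finally, suppose all iterations succeed. By (7), the two cases above apply with $p$ in place of $p_*$, and give

$$ng\le9B^2L+6B\,\frac kK\sqrt{Kp}\,e^{-Kp/4}\sqrt{n\ell}.$$

This is $o(\sqrt{nL})$ whenever (4) fails. ∎

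### D.2 Normalization and the survey

Now condition on an outcome of Step 1 in which all iterations succeed and (4) holds. We use two conventions for the rest of this appendix.

- $\tilde O(\cdot)$ hides a power of $B$ whose exponent is absolute and *does not depend on $c$*.
- $\varepsilon$ denotes any *negligible* quantity, meaning one whose absolute value is $o(B^{-C})$ for every fixed $C$. It may change between occurrences, and it absorbs fixed powers of $B$ and $1/\alpha$.

By (4) and Assumption 1, the following are negligible:

$$p,\qquad\frac1k,\qquad\frac1{s_0},\qquad\frac{s_0}n=\frac k\ell,\qquad\frac up=\frac1{us_0}=\sqrt{\frac{\ell}{n\lambda}},\qquad Ku .$$

So is $r/\sqrt p$. Hence (7) gives $|\mu_e|\le3r\sqrt{s_0}\le3B$ on $U$. In particular, $Kp=Kp_*+\varepsilon$.

Let $U^*=A^*\cap U$. Define the *loss* of a $k$-set $A\subseteq U$ as

$$\frac1k\Big(\sum_{e\in U^*}\mu_e-\sum_{e\in A}\mu_e\Big)\in[0,6B].$$

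By (3) and $nku=\sqrt{\lambda n\ell}$, the regret after Step 1 is at most

$$(1+\varepsilon)\,e^{-Kp}\sqrt{\lambda n\ell}\cdot\frac{\mathbb E[\text{total loss}]}n. \tag{9}$$

Within the horizon, the total loss is at most $6Bn$. Events of negligible probability can therefore be ignored. By Claim 2, the survey lasts $O(\alpha n(1+\lambda))$ rounds in expectation, so its expected loss is $\tilde O(\alpha n)$.

For each item, draw in advance an independent infinite Bernoulli sequence for the survey and for each pass. The survey and the tests read from these sequences. The walk $W$ and the test length $\tau$ are thus defined even for tests that are never run.

By Bernstein's inequality, the unclipped estimate from the first $H$ entries of a sequence errs by more than $\alpha$ with probability at most

$$2\exp\big(-H\alpha^2u^2/(3p)\big)\le2e^{-1/(3\alpha)}. \tag{10}$$

Since $1/\alpha\ge(\log L)^2$, all $\ell(N+1)$ estimates are $\alpha$-accurate with probability $1-\varepsilon$.

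**Lemma 3.** *With probability $1-\varepsilon$:*

1. *$k\le|P|\le2\alpha^4\ell$.*
2. *At most $2k/\alpha^4=\varepsilon\ell$ items of $U$ have $\mu_e>m_0-\eta$.*
3. *For every $\tilde O(1)$-Lipschitz $f$ on $[-3B,3B]$, the average of $f(\hat\mu_e)$ over $P$ is within $\tilde O(\alpha)$ of the average of $f(\mu_e)$ over $U$. The same holds for $P^*$ and $U^*$.*

*Proof.* Rank $U$ by true mean, with $U^*$ first. By Hoeffding's inequality, with probability at least $1-2Le^{-2k^{1/3}}$, the number of surveyed items among the top $i$ is within $\max\{i,k\}^{2/3}$ of $\alpha^4i$ for every $i$. Assume this event and the accuracy of the survey estimates. Part 1 follows at once.

If part 2 failed, at least $k$ surveyed items would have estimates above $m_0-\eta-\alpha>m_0-2\eta$. This contradicts the definition of $m_0$.

For part 3, the empirical distribution functions of $\mu$ on $P$ and on $U$ differ uniformly by $\varepsilon$. The same is true for $P\cap U^*$ and $U^*$. Moreover, $P\cap U^*$ differs from the $\lceil\alpha^4k\rceil$ truly best surveyed items in a negligible fraction of its members. Integration by parts now compares the averages of $f(\mu_e)$, with negligible error. Passing from true means to estimates moves each order statistic by at most $\alpha$. ∎

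Condition also on a survey with accurate estimates that satisfies Lemma 3. This fixes $m$, $h$, and $X$. By Lemma 1, $\delta=\tilde O(\alpha)$ and $1/\psi(z_j)=\tilde O(1)$.

### D.3 A single test

**Claim 3.** *For each $e\in U$:*

*(a) $(m-\mu_e)\,\mathbb E\tau/s_0\le\delta+\varepsilon$.*

*(b) If $\mu_e\le m-\eta$, then $\mathbb E\tau/s_0=\delta/(m-\mu_e)+\varepsilon$. Such an item cannot become known in a test whose unclipped estimate is $\alpha$-accurate.*

*(c) The untruncated walk reaches $(-\infty,-\delta]$ with probability $e^{-2\delta(\mu_e-m)_+}+\varepsilon$.*

*Proof.* The increments of $W$ have mean $(\mu_e-m)/s_0$ and magnitude at most $1/(us_0)=\varepsilon$. Wald's identity gives $(m-\mu_e)\mathbb E\tau/s_0=-\mathbb EW_\tau$. Since $W_\tau\ge-\delta-\varepsilon$, part (a) follows.

For (b), suppose the walk has not reached $-\delta$ by step $H$. Then $W_H>-\delta$, so the unclipped estimate exceeds $m-\delta\alpha^3>\mu_e+\alpha$. By (10), this event has negligible probability. Since $\mathbb EW_H^2=\tilde O(\alpha^{-6})$, Cauchy–Schwarz shows that it contributes $\varepsilon$ to $\mathbb EW_\tau$. Hence $-\mathbb EW_\tau=\delta+\varepsilon$.

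For (c), the probability is $1$ if $\mu_e\le m$. Otherwise, put $w=\bar w(e)$ and $w'=p+um<w$. For $0\le\gamma\le1$,

$$\log\mathbb Ee^{-\gamma(O_1-w')}=-\gamma(w-w')+\tfrac12\gamma^2w(1-w)(1+O(\gamma)).$$

Since $(w-w')/p$ is negligible, this has a positive root $\gamma=(2+\varepsilon)(w-w')/p$. Thus $e^{-\theta W_i}$ is a martingale for $\theta=\gamma us_0=(2+\varepsilon)(\mu_e-m)$. When stopped at the barrier it is bounded, and it tends to zero if the barrier is never reached. Optional stopping places the hitting probability between $e^{-\theta(\delta+\varepsilon)}$ and $e^{-\theta\delta}$. ∎

### D.4 A single pass

**Lemma 4.** *With probability $1-\varepsilon$, every pass $j$ lasts $n_j+\tilde O(\alpha^2n)$ rounds and has total loss at most*

$$n\delta\frac{z_j}{\psi(z_j)}+n_j\big(Y(x_j)+3\eta\big)+\tilde O(\alpha^2n).$$

*Proof.* Each concentration event below fails with negligible probability, even after a union bound over the passes. We work on their intersection, with all estimates accurate.

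**Observations used by the tests.** By Claim 3(b) and Lemma 3(2), the tested items are all but $\varepsilon\ell$ of $U\setminus P$. The lengths $\tau_e$ for $e\in U\setminus P$ are independent and at most $H$. By Hoeffding's inequality, their sum is within $\varepsilon\ell s_0=\varepsilon nk$ of its expectation. The same holds with weights $m-\mu_e$. Changing $\varepsilon\ell$ terms also changes either sum by only $\varepsilon nk$.

Now apply Claim 3(a,b), and Lemma 3 with $f(\mu)=1/\max\{m-\mu,\eta\}$. Summing over the tested items, we obtain

$$\sum_e\tau_e=nk\left(\frac\delta{h_0(m)}+\tilde O(\alpha^2)\right),\qquad\sum_e(m-\mu_e)\tau_e\le nk(\delta+\varepsilon). \tag{11}$$

**Duration.** Given the past, each item in the shuffled top block is examined with probability

$$\frac{1+\varepsilon}{k_j}\sum_{i=0}^{k_j-1}(1-p)^i=(1+\varepsilon)\frac{\psi(z_j)}{z_j}\ge\frac1{2B}. \tag{12}$$

Let $D_e$ count the displays of $e$ during its test. Apply the maximal Azuma inequality to its first $\lceil4BH\rceil$ displays, stopping when the test ends. The number of examinations stays within $s_0^{2/3}$ of the sum of their conditional probabilities, except with probability $2\exp(-\Omega(\alpha^3s_0^{1/3}/B))$. This remains negligible after a union bound over items. Since $\tau_e\le H$, the test ends within these displays, and

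$$D_e=\tau_e\,z_j/\psi(z_j)+\varepsilon s_0. \tag{13}$$

Call a round *full* if it displays $k_j$ items under test, *idle* if it displays none, and *partial* otherwise. A partial round displays every unfinished item, so there are at most $\max_eD_e=\varepsilon n$ partial rounds. By (11) and (13), the number of full rounds is

$$\frac{\sum_eD_e}{k_j}+\varepsilon n=\frac{n\delta}{h_0(m)\psi(z_j)}+\tilde O(\alpha^2n).$$

Since $h\le h_0(m)$, the pass has the claimed length. Furthermore, if $h=h_0(m)$, only $\tilde O(\alpha^2n)$ rounds are idle.

**Discovered items.** Let $F_j$ contain the items of $U^*$ whose untruncated walk stays above $-\delta$ forever in at least one pass before $j$. These items are all known when pass $j$ begins. By Claim 3(c), the events $\{e\notin F_j\}$ have probabilities $e^{-2x_j(\mu_e-m)_+}+\varepsilon$, and they are independent. Hoeffding's inequality and Lemma 3(3) give

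$$\frac{|U^*\setminus F_j|}k=z_j+\tilde O(\alpha),\qquad\frac1k\sum_{e\in U^*\setminus F_j}(\mu_e-m)_+=Y(x_j)+\tilde O(\alpha). \tag{14}$$

**Loss in full rounds.** Suppose a full round displays tested items $Q$ and known items $V$. Its loss equals

$$\frac1k\sum_{e\in Q}(m-\mu_e)+\frac1k\left[\sum_{e\in U^*}(\mu_e-m)-\sum_{e\in V}(\mu_e-m)\right]. \tag{15}$$

By (11) and (13), the first term sums to at most $n\delta z_j/\psi(z_j)+\varepsilon n$ over the full rounds.

At least $k$ items are known. Hence, by (14), some set of $k-k_j$ known items differs from $F_j$ in $\tilde O(\alpha k)$ members. The set $V$ has at least as large an estimated sum, and the estimates are $\alpha$-accurate. By (14) again, the second term of (15) is at most $Y(x_j)+\tilde O(\alpha)$.

**Loss in other rounds.** Partial rounds cost $\varepsilon n$ in total. If $h=h_0(m)$, idle rounds cost $\tilde O(\alpha^2n)$. Otherwise $m=m_0$, and the $k$ surveyed items with the highest estimates all have $\mu_e\ge m-3\eta$. Complete $F_j$ to a $k$-set using these items. Comparison with this set shows that each idle round has loss at most $Y(x_j)+3\eta+\tilde O(\alpha)$.

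Adding the contributions and using $n_j=\tilde O(\alpha n)$ proves the lemma. ∎

### D.5 Completing the proof

By Lemma 1, $X=\tilde O(1)$, and the integrands in (5) and (6) are $\tilde O(1)$-Lipschitz on $[0,X]$. Their Riemann sums with mesh $\delta$ therefore have error $\tilde O(\alpha)$. In particular, $\sum_jn_j=n(1+\tilde O(\alpha))$. By Lemma 4, at most $\tilde O(\alpha n)$ rounds remain after the last pass.

Summing Lemma 4 over the passes, adding the survey, and applying Lemma 1(3), we obtain

$$\mathbb E[\text{total loss}]/n\le\mathcal C+3\eta+\tilde O(\alpha)\le\Phi(\psi_\lambda)+3\eta+\tilde O(\alpha).$$

Choose $c$ larger than the absolute exponent hidden in the last term, so that the error is $o(1)$. By (9) and $\ell\le L$, the conditional regret after Step 1 is at most

$$\big(e^{-Kp}e^{\lambda}\kappa(\lambda)+o(1)\big)\sqrt{nL}\le\big(\kappa(Kp)+o(1)\big)\sqrt{nL}=\big(\kappa(K\bar w_{(K)})+o(1)\big)\sqrt{nL}.$$

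Here we used $\lambda=kp\le Kp$ and Claim 1. Lemma 2 accounts for all other regret. ∎

## E Proof of Theorem 1

Let $\psi=\psi_\lambda$, let $\zeta$ attain $\Phi(\psi)$, and set

$$p=1-e^{-\lambda/K},\qquad\Delta=\sqrt{\frac{2J(\zeta)\,pL}{nK}}.$$

Then $Kp\to\lambda$ and $\Delta/p\to0$. Form a set $G$ of *good* items by including each item independently with probability $K/L$. Good items have mean $p+\Delta$, and the other, *bad*, items have mean $p$. It suffices to bound the regret averaged over $G$.

Let $y_t=\mathbb E|\mathbf A_t\setminus G|/K$. An optimal list contains $\min\{K,|G|\}$ good items, which is at least $K-\sqrt K$ in expectation. By (3), the average regret is at least

$$(e^{-\lambda}-o(1))\,nK\Delta\left(\frac1n\sum_{t=1}^ny_t-\frac1{\sqrt K}\right). \tag{16}$$

**Information available.** Let $M_t$ be the expected number of observations of bad items through round $t$. The $i$-th bad item in a list is examined with probability at most $(1-p)^{i-1}$. Summing over $i$ and applying Jensen's inequality gives

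$$M_t-M_{t-1}\le\lambda\psi(y_t)/p. \tag{17}$$

**Information needed.** Draw an item $e$ uniformly, independently of everything else. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $e$, $G\setminus\{e\}$, and the interaction up to the choice of $\mathbf A_t$, conditioned on $e$ being bad and good, respectively. The pair $(e,G\setminus\{e\})$ has the same law under both. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac{M_{t-1}}{L-K}\,d(p,p+\Delta).$$

Moreover, $\mathbb P_1(e\in\mathbf A_t)=1-y_t$, while $\mathbb P_0(e\in\mathbf A_t)\le\beta:=K/(L-K)\to0$. Writing $\mathrm{Ent}$ for binary entropy, data processing yields

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\ge(1-\beta)\log(1/y_t)-\mathrm{Ent}(\beta).$$

Define

$$D=\frac{n\lambda\,d(p,p+\Delta)}{p(L-2K)},\qquad\xi_t=\frac Dn\sum_{s\le t}\psi(y_s),\qquad\theta=e^{-\mathrm{Ent}(\beta)/(1-\beta)}.$$

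Since $d(p,p+\Delta)\sim\Delta^2/(2p)$, we have $D\to J(\zeta)$. Also $\theta\to1$. Combining the two relative entropy relations with (17) gives

$$y_t\ge\theta e^{-\xi_{t-1}}\ge\theta e^{-\xi}\qquad\text{for all }\xi\in[\xi_{t-1},\xi_t]. \tag{18}$$

**Integration.** Put $z_n=\theta e^{-\xi_n}$. By (18) and monotonicity of $\psi$,

$$D=\sum_{t=1}^n\frac{\xi_t-\xi_{t-1}}{\psi(y_t)}\le\int_0^{\xi_n}\frac{d\xi}{\psi(\theta e^{-\xi})}\le J(z_n).$$

Since $J$ is strictly decreasing, $\limsup z_n\le\zeta$. By (18) and monotonicity of $z/\psi(z)$,

$$\frac Dn\sum_{t=1}^ny_t=\sum_{t=1}^n\frac{y_t}{\psi(y_t)}(\xi_t-\xi_{t-1})\ge\int_{z_n}^\theta\frac{dz}{\psi(z)}\ge I(\zeta)-o(1).$$

Finally, $nK\Delta\sim\sqrt{2J(\zeta)\lambda nL}$. Substituting into (16) gives the lower bound

$$\Big(\sqrt\lambda e^{-\lambda}I(\zeta)\sqrt{2/J(\zeta)}-o(1)\Big)\sqrt{nL}=(\kappa(\lambda)-o(1))\sqrt{nL}.\qquad∎$$

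## F Proof of Theorem 3

The chain rule in Appendix E holds under both modified observation rules. That proof therefore gives the lower constant $\sqrt\lambda e^{-\lambda}\Phi(\psi)$ for any feedback curve satisfying (17). For a linear curve $\psi(z)=bz$, we have $I(\zeta)=b^{-1}\log(1/\zeta)$ and $J(\zeta)=b^{-1}(1/\zeta-1)$. Hence $\Phi(\psi)=c_0\sqrt{2/b}$.

**Part (a).** With full observation, $M_t-M_{t-1}=Ky_t\le\lambda y_t/p$, so (17) holds with $\psi(z)=z$. The resulting constant $c_0\sqrt{2\lambda}\,e^{-\lambda}$ is largest at $\lambda=1/2$, where it equals $c_0/\sqrt e$.

For the upper bound, run `CascadeSearch` with $\psi(z)=z$. Ignore the extra observations during Step 1 and the survey, and use them in the tests. Lemma 1 covers this curve. Every displayed item is now observed, so (13) holds with $D_e=\tau_e$. The rest of Appendix D is unchanged and bounds the regret after Step 1 by

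$$\big(c_0\sqrt{2kp}\,e^{-Kp}+o(1)\big)\sqrt{nL}\le\big(c_0/\sqrt e+o(1)\big)\sqrt{nL}.$$

**Part (b).** After shuffling, each displayed item is examined with probability at most

$$\frac1K\sum_{i=0}^{K-1}(1-p)^i=\frac{1-e^{-\lambda}}{Kp}.$$

Thus (17) holds with $\psi(z)=z(1-e^{-\lambda})/\lambda$. The lower constant is $\sqrt2\,c_0\lambda e^{-\lambda}/\sqrt{1-e^{-\lambda}}$, and maximizing over $\lambda$ completes the proof. ∎
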